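# Deterministic computation of the Frobenius forms of all leading principal submatrices in the time of matrix multiplication

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a deterministic algorithm which computes the Frobenius forms of all leading principal submatrices of an $m\times m$ matrix, over any field, using $O(m^\omega)$ field operations in total. Here $\omega>2$ is the exponent of the matrix multiplication subroutine. The same bound holds for the Frobenius forms of all the matrices met along $m$ rank-one updates that are given in advance. No genericity is assumed, and transformation matrices are not computed. To our knowledge, the previous bounds for arbitrary matrices were at least cubic, even with randomization. Both results follow from an algorithm for the Smith forms of a sequence of row reduced polynomial matrices in which one row is replaced at each step.

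## 1. Introduction

Neiger and Pernet [12] showed that the characteristic polynomial of a matrix $M\in\mathbb K^{m\times m}$ can be computed deterministically at the cost of one matrix product. Their recursion keeps the first block row of $xI-M$, so it also finds the characteristic polynomials of the leading principal submatrices of orders $m/2, m/4,\dots$ This suggests asking for all the leading principal submatrices. Their characteristic polynomials have only $O(m^2)$ coefficients altogether. The same is true of their invariant factors, which determine them up to similarity. Does one matrix product pay for all of these invariants? We show that it does.

Throughout, computing a Frobenius form means computing its list of invariant factors.

**Theorem 1.1.** *Let $\mathbb K$ be a field, and suppose given a subroutine which multiplies $m\times m$ matrices in $O(m^\omega)$ field operations, with $\omega>2$. For any $M\in\mathbb K^{m\times m}$, the Frobenius forms of all $m$ leading principal submatrices of $M$ can be computed deterministically in $O(m^\omega)$ field operations.*

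*More generally, let $J_0,\dots,J_\ell\subseteq\{1,\dots,m\}$ be given sets, each differing from the previous one by one element. The Frobenius forms of all the submatrices $M_{J_t,J_t}$ can be computed in $O(m^\omega+\ell m^{\omega-1})$ operations.*

For instance, $O(m^\omega)$ operations suffice for all principal submatrices of order $m-1$. Dense perturbations are no more expensive.

**Theorem 1.2.** *In the same setting, let $M\in\mathbb K^{m\times m}$, column vectors $u_1,\dots,u_\ell$ and row vectors $v_1,\dots,v_\ell$ be given. The Frobenius forms of all the matrices*
$$M+u_1v_1+\dots+u_tv_t,\qquad 0\le t\le\ell,$$
*can be computed deterministically in $O(m^\omega+\ell m^{\omega-1})$ field operations.*

**Outline.** The remainder of this section fixes the cost model, reviews earlier work, and states a more general result together with three tools. Section 2 collects facts on modules and polynomial matrices. Section 3 gives the main algorithm and derives the main theorems from the tools, which are proved in Sections 4 and 5.

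### 1.1. Framework for complexity bounds

We count arithmetic operations and zero tests in $\mathbb K$, and we fix a matrix multiplication subroutine of exponent $2<\omega\le3$. Let $\mathsf M(d)$ be a nondecreasing cost bound for multiplying polynomials of degree at most $d$. We make the assumptions of [12, Sec. 1.1]:

- $2\mathsf M(d)\le\mathsf M(2d)$ and $\mathsf M(d_1d_2)\le \mathsf M(d_1)\mathsf M(d_2)$ for $d,d_1,d_2\ge1$;
- $\mathsf M(d)\in O(d^{\omega-1-\varepsilon})$ for some $\varepsilon>0$;
- two $k\times k$ matrices of degree at most $d$ can be multiplied in $O(k^\omega\mathsf M(d))$ operations.

As observed there, the algorithm of Cantor and Kaltofen [5] meets these assumptions over any field when $\omega>2$. They therefore impose no restriction in Theorems 1.1 and 1.2.

For real $d\ge1$, put $\mathsf B(d)=\mathsf M(d)(1+\log_2d)$. In degree $O(d)$, a gcd costs $O(\mathsf B(d))$, and so does a modular power with exponent $O(d)$ [7]. The assumptions provide constants $\kappa$ and $\theta$, with $1<\theta<\omega-1$, such that
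$$\mathsf B(cd)\le\kappa\,c^\theta\,\mathsf B(d)\qquad\text{for all }c,d\ge1.\tag{1}$$

### 1.2. Previous work

*One matrix.* The Frobenius form can be found in $O(m^\omega)$ operations by a Las Vegas algorithm when $\#\mathbb K\ge2m^2$ [14]. Storjohann's deterministic bound $O(m^\omega\log m\log\log m)$ [17] was lowered to $O(m^\omega(\log\log m)^2)$ by Neiger, Pernet and Villard [13]; both bounds include a transformation matrix. A deterministic $O(m^\omega)$ bound for the form is asked for in [12, 13], and it is a special case of Theorem 1.1. For the characteristic polynomial alone, Villard [21] recently reached $O(m^\omega)$ without divisions.

For a nonsingular polynomial matrix of degree $d$, the Smith form has a Las Vegas algorithm in $\tilde O(m^\omega d)$ operations [18]. The largest invariant factor has a deterministic one [24]. Here $\tilde O$ hides logarithmic factors.

*Nested submatrices.* Berkowitz's algorithm [1] goes through the characteristic polynomials of $m$ nested principal submatrices in $\tilde O(m^{\omega+1})$ operations. Computing $m$ Frobenius forms separately gives the same exponent.

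*Updates.* Frandsen and Sankowski [6] maintain the Frobenius form under a rank-one update in randomized time $O(sm^2\log m)$, where $s\le m$ is the number of nontrivial invariant factors. They also prove an $\Omega(m^2)$ lower bound per update. That bound concerns updates revealed one at a time, so it does not apply to Theorem 1.2.

Later work treats cyclic matrices, that is, the case $s=1$ [11, 2]. The closest result is that of van den Brand, Karczmarz and Patel [2, Thm. 1.3]. Their Monte Carlo algorithm, for large fields, performs a rank-$\ell$ update of a Frobenius form and its transformation in $\tilde O(m^2\ell^{\omega-2})$ operations. It requires all intermediate matrices to be cyclic. For $\ell=m$ this cost is ours up to logarithmic factors. The main point of the present paper is that every matrix of the sequence may have an arbitrary invariant structure, all of which is computed.

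### 1.3. A more general result: Smith forms along row replacements

Let $R=\mathbb K[x]$. A matrix over $R$ is *reduced* if the leading coefficient vectors of its rows are linearly independent.

**Theorem 1.3.** *Under the assumptions of Section 1.1, let $A_0,\dots,A_\ell\in R^{m\times m}$ be reduced matrices, with $\ell\le m$, each obtained from the previous one by replacing one row. Let $D$ be the sum of the degrees of the $m$ rows of $A_0$ and of the $\ell$ new rows. Given $A_0$ and the replacements, the Smith forms of all the $A_t$ can be computed deterministically in*
$$O\big(m^\omega\,\mathsf B(1+D/m)\big)$$
*operations in $\mathbb K$.*

With quasi-linear polynomial multiplication, this is the bound obtained in [12, Thm. 1.2] for one determinant. In particular, it covers the Smith forms of all leading principal submatrices of a square matrix $A$ in weak Popov form, with $D=\deg\det A$ (Section 3.3).

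### 1.4. Approach, and existing tools

For a matrix $A$ with $k$ columns, let $\operatorname{coker}(A)$ be the quotient of $R^{1\times k}$ by the row space of $A$. Every finitely generated $R$-module $T$ is isomorphic to $\bigoplus_{i\ge1}R/(\sigma_i)$ for a unique sequence of polynomials $\sigma_i=\sigma_i(T)$ which are monic or zero, satisfy $\sigma_{i+1}\mid\sigma_i$, and equal $1$ for large $i$. Thus the largest invariant factor comes first. We write $\sigma_i(A)$ for $\sigma_i(\operatorname{coker}(A))$.

Theorem 1.3 reduces to the case where the rows that change are constant. A *chain* of dimension $k$ and length $\ell$, with $1\le\ell\le k$, is a sequence $A_0,\dots,A_\ell$ of reduced $k\times k$ matrices, each obtained from the previous one by replacing one constant row by a constant row. It is stored as $A_0$ and the list of replacements.

For a chain of degree $d$, we must fill the table $(\sigma_i(A_t))_{t,i}$. We cut the range of $t$ into $r$ pieces and the range of $i$ into $r$ windows, for a large constant $r$. Each of the $r^2$ blocks of the table is obtained from a new chain of dimension $O(k/r)$.

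Making $r^2$ recursive calls in degree about $rd$ would be too expensive. However, $\deg\sigma_i(A_t)\le kd/i$, and we arrange for the chain of the $j$th window to have degree $O(rd/j)$. Relative to their parent, the calls then have total weight
$$O\Big(r\cdot r^{-\omega}\sum_{j\ge1}(r/j)^\theta\Big)=O(r^{1+\theta-\omega}),$$
which is small when $r$ is large.

Several ingredients are known.

- Processing updates in nested batches is the usual way to exploit look-ahead for scalar determinants and inverses [16, 3].
- The interlacing of invariant factors is due to Sá [15] and Thompson [19]. Villard [20] used low-rank perturbations to compute Frobenius forms.
- The decay of $\deg\sigma_i$ is exploited in Storjohann's Smith form algorithm [18].
- The basic computational tool is the kernel basis algorithm of Zhou, Labahn and Storjohann [23], with the analysis in [12] that avoids logarithms of the dimension. We balance degrees by partial linearization, as in [9].

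### 1.5. New tools: Smith flags and windows

Call a module *finite* if it has finite dimension over $\mathbb K$. A sequence $g_1,\dots,g_a$ in a finite module $T$ is a *Smith flag* of $T$ if
$$\langle g_1,\dots,g_i\rangle\simeq R/(\sigma_1(T))\oplus\dots\oplus R/(\sigma_i(T))\qquad\text{for all }i\le a.$$
We do not require the sum of the cyclic modules $\langle g_i\rangle$ to be direct. This makes flags easy to concatenate.

The next three results are deterministic. They use the assumptions of Section 1.1, and $d\ge1$.

**Theorem 1.4.** *Given a reduced $A\in R^{k\times k}$ of degree at most $d$, Algorithm SmithFlag computes $\sigma_1(A),\dots,\sigma_k(A)$ and a $k\times k$ matrix of degree at most $d$ whose rows form a Smith flag of $\operatorname{coker}(A)$. It uses $O(k^\omega\mathsf B(d))$ operations.*

The other two tools act on all the matrices of a chain at once. The first keeps the beginning of the list of invariant factors and shrinks the dimension. The second moves a later part of the list to the beginning. In both, $(A_t)$ is a chain of dimension $k$, degree at most $d$ and length at most $b$, where $b\le k$ and $k\in O(b)$.

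**Theorem 1.5.** *In $O(k^\omega\mathsf B(d))$ operations, Algorithm Prune computes a chain $(A'_t)$ of the same length and of dimension at most $14b$ such that*
$$\sigma_i(A'_t)=\sigma_i(A_t)\qquad\text{for all }t\text{ and all }i\le4b.$$
*Its degree is at most $1+n/b$, where $n$ is the dimension of a submodule of $\operatorname{coker}(A_0)$ generated by $13b$ elements.*

**Theorem 1.6.** *Let $a\in O(k)$ be a positive integer. In $O(k^\omega\mathsf B(d))$ operations, Algorithm Skip computes $g=\sigma_{a+b}(A_0)$, a positive integer $c\le b$, and a chain $(A'_t)$ of the same length, of dimension $k+2c$ and degree at most $\deg g$. Every $\operatorname{coker}(A'_t)$ is annihilated by $g^2$, and*
$$\sigma_{a+i}(A_t)=\gcd\big(g,\sigma_{c+i}(A'_t)\big)\qquad\text{for all }t\text{ and all }i\ge2b.$$

### 1.6. Perspectives

The exponent in Theorem 1.1 cannot be lowered below that of matrix multiplication, since the output determines $\det M$ [4, Sec. 16.4]. On the other hand, our constants are very large and grow as $\omega$ approaches $2$, and we make no claim of practicality. Writing down transformation matrices for all leading submatrices takes $\Theta(m^3)$ entries, so it would be useful to have a compact representation of them. We also leave open the extension of Theorem 1.3 to sequences containing singular matrices.

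## 2. Preliminaries on modules and polynomial matrices

### 2.1. Notation

We write $[G;A]$ for $G$ stacked over $A$. The submodule generated by the rows of $G$, in the module under discussion, is $\langle G\rangle$. The matrix formed by the leading coefficient vectors of the rows of $A$ is $\operatorname{lm}(A)$. A rational matrix is *proper* if it has no pole at infinity.

We use the following standard facts [10, Sec. 6.3]. A nonsingular $A$ satisfies $\dim\operatorname{coker}(A)=\deg\det A$, and it is reduced if and only if this number is the sum of its row degrees. If $A$ is reduced with row degrees $\delta_i$, then
$$\deg(uA)=\max_i(\deg u_i+\delta_i)$$
for every polynomial row vector $u$; this is the predictable degree property. If $A$ is also square, then $A=\operatorname{diag}(x^{\delta_i})\hat A(1/x)$ for a polynomial matrix $\hat A$ with $\hat A(0)=\operatorname{lm}(A)$. Hence $A^{-1}$ is proper. Finally, if $GA^{-1}$ is proper then $\deg G\le\deg A$.

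### 2.2. Invariant factors and Smith flags

**Lemma 2.1.** *Let $T$ be a finitely generated module, $S$ a submodule, and $f$ a monic polynomial.*

1. *Both $\sigma_i(S)$ and $\sigma_i(T/S)$ divide $\sigma_i(T)$.*
2. *If $S$ is generated by $c$ elements, then $\sigma_{i+c}(T)\mid\sigma_i(T/S)$.*
3. *We have $\sigma_i(T/fT)=\gcd(f,\sigma_i(T))$ and $\sigma_i(fT)=\sigma_i(T)/\gcd(f,\sigma_i(T))$.*
4. *If $T$ is finite, then $\deg\sigma_i(T)\le\dim(T)/i$. If $T$ is generated by $c$ elements and $fT=0$, then $\dim T\le c\deg f$.*

*Proof.* Items 3 and 4 are read off the cyclic decomposition. By item 3, $\sigma_i(T)$ divides a polynomial $h$ if and only if $hT$ can be generated by $i-1$ elements. This equivalence also holds for $h=0$.

Over a principal ideal domain, passing to a submodule or a quotient does not increase the number of generators needed. Taking $h=\sigma_i(T)$ gives item 1. For item 2, take $h=\sigma_i(T/S)$. The map $hT\to h(T/S)$ is onto and its kernel lies in $S$, so $i-1+c$ elements generate $hT$. ∎

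The next lemma recognizes submodules that carry the largest invariant factors.

**Lemma 2.2.** *Let $S\subseteq T$ be finite modules and let $f$ be monic. If $fS=fT$ and $f\mid\sigma_a(S)$, then $\sigma_i(S)=\sigma_i(T)$ for all $i\le a$.*

*Proof.* For $i\le a$ we have $f\mid\sigma_i(S)\mid\sigma_i(T)$. Hence $\sigma_i(S)=f\,\sigma_i(fS)=f\,\sigma_i(fT)=\sigma_i(T)$. ∎

**Lemma 2.3.** *Let $H$ be the span of a Smith flag of length $a$ of a finite module $T$.*

1. *We have $T=H\oplus L$ for a submodule $L$ with $\sigma_i(L)=\sigma_{a+i}(T)$. In particular, $fT=fH$ whenever $\sigma_{a+1}(T)\mid f$.*
2. *Appending to the flag a sequence whose image is a Smith flag of $T/H$ yields a Smith flag of $T$.*
3. *Let $U=T+S$ be a finite module, the sum of $T$ and another submodule $S$. Then any Smith flag of $H+S$ of length $a$ is a Smith flag of $U$.*

*Proof.* For item 1 we use only that $H\simeq\bigoplus_{i\le a}R/(\sigma_i(T))$, and argue by induction on $a$. The case $a=0$ is trivial. Let $Z\subseteq H$ be isomorphic to $R/(\sigma_1(T))$. This ring is self-injective and $T$ is a module over it, so $T=Z\oplus T_1$ for some $T_1$. Then $H=Z\oplus(H\cap T_1)$. By uniqueness, the invariant factors of $T_1$ and of $H\cap T_1$ are those of $T$ and of $H$ with the first one removed. The induction hypothesis applies to $H\cap T_1\subseteq T_1$.

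For item 2, identify $T/H$ with $L$. The preimage in $T$ of a submodule $L'\subseteq L$ is $H\oplus L'$, which has the required invariant factors when $L'$ is spanned by the beginning of a flag.

For item 3, let $f=\sigma_a(T)$. Item 1 gives $fU=f(H+S)$. Moreover, $f=\sigma_a(H)$ divides $\sigma_a(H+S)$. By Lemma 2.2, the modules $H+S$ and $U$ have the same first $a$ invariant factors. ∎

A Smith flag of length $k$ of a module with $k$ generators spans that module. It remains a Smith flag when zeros are appended, and we pad flags in this way when needed.

### 2.3. Basic subroutines and their complexity

The first result is [12, Lem. 2.10] for a uniform shift. The algorithm is that of [23].

**Lemma 2.4.** *Let $F\in R^{N\times k}$ have rank $k$ and degree at most $d$, with $N\in O(k)$ and $d\ge1$. A reduced basis of the left kernel of $F$ can be computed deterministically in $O(k^\omega\mathsf B(d))$ operations.*

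The following observation is a variant of [12, Lem. 2.7].

**Lemma 2.5.** *Let $A\in R^{k\times k}$ be nonsingular, and let $G\in R^{h\times k}$ be such that $GA^{-1}$ is proper. Let $[P\ \ Q]$ be a reduced basis of the left kernel of $[G;A]$, where $P$ has $h$ columns. Then $P$ is square and reduced, and it has the same row degrees as $[P\ \ Q]$. Its rows form a basis of the module of all $p$ such that $pG=0$ in $\operatorname{coker}(A)$.*

*Proof.* The kernel has rank $h$, and $Q=-PGA^{-1}$. Thus no row of $Q$ has larger degree than the corresponding row of $P$. If $\Gamma$ is the value of $GA^{-1}$ at infinity, then
$$\operatorname{lm}([P\ \ Q])=\operatorname{lm}(P)\,[I\ \ {-\Gamma}].$$
The left side has rank $h$, so $\operatorname{lm}(P)$ is invertible. The last claim follows by projecting the kernel onto its first $h$ coordinates. ∎

We need row bases only modulo a polynomial of small degree. In that case two kernel computations suffice; see [22] for general row bases via kernels.

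**Lemma 2.6.** *Suppose that the input matrices below have $k$ columns and $O(k)$ rows, and that all inputs have degree $O(d)$. Each of the following costs $O(k^\omega\mathsf B(d))$ operations.*

1. *$\operatorname{Rem}(G,A)$: for $A$ square and reduced, compute a matrix $G'=G-QA$, with $Q$ polynomial, such that $G'A^{-1}$ is proper.*
2. *$\operatorname{RowBasis}(C,f)$: for $f$ monic, compute a reduced $k\times k$ basis of the row space of $[C;fI_k]$. This basis has degree at most $\deg f$.*

*Proof.* For item 1, let $Q$ be the polynomial part of $GA^{-1}$. It depends on $O(d)$ terms of the power series $\hat A^{-1}$, which Newton iteration finds within the bound.

For item 2, consider any submodule $\Lambda\subseteq R^{1\times k}$ containing the rows of $fI_k$. If $L$ is a reduced basis of $\Lambda$, then $fI_k=VL$ for a polynomial matrix $V$ with no zero column. The predictable degree property gives $\deg L\le\deg f$. Define
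$$\Lambda^\perp=\{y\in R^{1\times k}: yv^{\mathsf T}\equiv0\bmod f\text{ for all }v\in\Lambda\}.$$
This module contains the rows of $fI_k$ and has the basis $f(L^{-1})^{\mathsf T}$. Hence $\Lambda^{\perp\perp}=\Lambda$.

Now let $\Lambda$ be the row space of $[C;fI_k]$. Reduce $C$ modulo $f$, and pad it with zero rows so that it has $N\ge k$ rows. Lemmas 2.4 and 2.5, applied to $[C^{\mathsf T};fI_N]$, give a reduced basis $Y$ of $\Lambda^\perp$. Since $\deg Y\le\deg f$, they apply again to $[Y^{\mathsf T};fI_k]$ and give a reduced basis of $\Lambda$. ∎

Kernel bases may have unbalanced row degrees, which we correct as follows. Let $P$ have no zero row, and let $e\ge1$ be an integer. For each row $p$ of degree greater than $e$, write
$$p=p_0+x^ep_1+\dots+x^{se}p_s,$$
where $\deg p_j<e$ for $j<s$, and $1\le\deg p_s\le e$. Introduce $s$ new columns and replace $p$ by the rows
$$\begin{bmatrix}p_0&x^e&&\\ p_1&-1&\ddots&\\ \vdots&&\ddots&x^e\\ p_s&&&-1\end{bmatrix}.$$
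All other rows are zero in these columns. We call the result $\overline P$ the *$e$-expansion* of $P$. It is built by copying coefficients.

**Lemma 2.7.** *Let $n$ be the sum of the row degrees of $P$. Then $\overline P$ has degree at most $e$ and at most $n/e$ new columns. There is an isomorphism $\operatorname{coker}(\overline P)\to\operatorname{coker}(P)$ which fixes the old unit vectors and maps the $j$th new unit vector attached to $p$ to $p\operatorname{quo}x^{je}$. If $P$ is square and reduced, then so is $\overline P$.*

*Proof.* The bounds follow from the construction, since $s\le\deg(p)/e$. The last $s$ displayed rows say that the $j$th new generator equals $p\operatorname{quo}x^{je}$. Eliminating the new generators turns the first row into $p$.

The leading coefficient vectors of the displayed rows are the $s$ new unit vectors and $(\operatorname{lm}(p),0)$. Hence $\operatorname{lm}(\overline P)$ is a row permutation of $\operatorname{diag}(\operatorname{lm}(P),I)$. ∎

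### 2.4. A recurrence

Put $\gamma=28$. Since $1<\theta<\omega-1$, we may fix once and for all an integer $r\ge2\gamma$ such that
$$\rho:=\gamma^{\omega+\theta}\,r^{1+\theta-\omega}\sum_{j\ge1}j^{-\theta}\le\frac12.$$
From now on, the constants in $O(\cdot)$ may depend on $r$.

**Lemma 2.8.** *Consider a recursive algorithm with the following behavior on any input of dimension $k$ and degree at most $d$, for any real $d\ge1$.*

- *Outside recursive calls, it uses $O(k^\omega\mathsf B(d))$ operations. It makes no call if $k<r$.*
- *Its calls carry labels in $\{1,\dots,r\}$, with at most $r$ calls per label.*
- *A call with label $j$ has dimension at most $\gamma k/r$ and degree at most $\gamma rd/j$.*

*Then its total cost is $O(k^\omega\mathsf B(d))$.*

*Proof.* The recursion terminates because dimensions are at least halved. At most $r^i$ calls at depth $i$ are reached through a given sequence of labels $j_1,\dots,j_i$. Each has dimension at most $k(\gamma/r)^i$ and degree at most $d\prod_s(\gamma r/j_s)$, where every factor is at least $1$.

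We apply (1) once, to this whole product. Up to a constant independent of $i$, the cost at depth $i$ is at most
$$k^\omega\mathsf B(d)\;r^i(\gamma/r)^{i\omega}\sum_{j_1,\dots,j_i}\prod_{s=1}^i(\gamma r/j_s)^\theta\;\le\;k^\omega\mathsf B(d)\,\rho^i.$$
Summing over $i$ proves the lemma. ∎

## 3. Smith form algorithm for chains

In this section we assume Theorems 1.4 to 1.6. Their proofs, in Sections 4 and 5, do not use it.

### 3.1. Algorithm and correctness

> **Algorithm 1: ChainSmith**
>
> *Input:* a chain $(A_t)$ of dimension $k$.
> *Output:* $\sigma_i(A_t)$ for all $t$ and all $i\le k$.
>
> 1. If $k<r$, apply SmithFlag to each $A_t$ and return the invariant factors.
> 2. Let $b=\lceil k/r\rceil$. Cut the chain into at most $r$ subchains of length at most $b$, consecutive ones sharing an endpoint.
> 3. For each subchain $\mathcal C$:
>    - (a) Call ChainSmith on $\operatorname{Prune}(\mathcal C,b)$. Record the results of index $i\le4b$ as $\sigma_i(A_t)$.
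>    - (b) For $j=2,\dots,r$, let $(g,c,\mathcal C')=\operatorname{Skip}(\mathcal C,b,jb)$. Call ChainSmith on $\operatorname{Prune}(\mathcal C',b)$, with results $\tau_{i,t}$. For $2b<i\le3b$, record $\gcd(g,\tau_{c+i,t})$ as $\sigma_{jb+i}(A_t)$.

**Proposition 3.1.** *Algorithm 1 is correct. On a chain of dimension $k$ and degree at most $d$, with $d\ge1$, it uses $O(k^\omega\mathsf B(d))$ operations.*

*Proof of correctness.* Suppose $k\ge r$. Then $k/r\le b\le2k/r$, so the hypotheses of Theorems 1.5 and 1.6 hold. The recursive calls have dimension at most $14b\le\gamma k/r<k$, so we may assume by induction that they are correct.

Step 3(a) is correct by Theorem 1.5. In Step 3(b) we have $c+i\le4b$. By the same theorem, $\tau_{c+i,t}$ is the invariant factor of index $c+i$ of the corresponding matrix of $\mathcal C'$. Theorem 1.6 shows that the recorded value is correct.

The indices covered are $1,\dots,4b$ and those in the intervals $\big((j+2)b,(j+3)b\big]$ for $2\le j\le r$. These include all $i\le k$. ∎

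### 3.2. Complexity analysis

We check the hypotheses of Lemma 2.8. For $k<r$, there are at most $r$ calls to SmithFlag.

For $k\ge r$, there are $O(r^2)=O(1)$ calls to Prune and Skip. Since $\dim\operatorname{coker}(A_t)\le kd$, Lemma 2.1(4) shows that the polynomial $g$ in iteration $j$ satisfies
$$\deg g\le\frac{kd}{jb}\le\frac{rd}{j}.$$
All these calls therefore have dimension $O(k)$ and degree $O(d)$. Each $\tau_{c+i,t}$ used in Step 3(b) divides $g^2$, so the gcds cost $O(k^2\mathsf B(d))$ in total. The cost outside recursive calls is thus $O(k^\omega\mathsf B(d))$.

Give label $1$ to the calls in Step 3(a), and label $j$ to those in iteration $j$ of Step 3(b). Each label occurs at most $r$ times, and the dimensions were bounded above. Let $n$ be as in Theorem 1.5.

- For label $1$, we have $n\le kd$, so the degree is at most $1+rd\le2rd$.
- For label $j\ge2$, the integer $n$ is the dimension of a module with $13b$ generators which is annihilated by $g^2$. Hence $n\le26b\deg g$, and the degree is at most $1+26rd/j\le27rd/j$.

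Lemma 2.8 completes the proof of Proposition 3.1. ∎

### 3.3. Proofs of the main theorems

*Proof of Theorem 1.3.* If $\ell=0$, we add a step which replaces a row by itself; this at most doubles $D$. Let $F$ be the $(m+\ell)\times m$ matrix listing the rows of $A_0$ and the new rows, and let $\delta_i$ be its row degrees. Then $A_t=E_tF$, where the rows of $E_t$ are distinct unit vectors and consecutive $E_t$ differ in one row.

For $\alpha\in\{0,1\}$, define
$$A_t^{(\alpha)}=\begin{bmatrix}F&\operatorname{diag}\big((x-\alpha)^{\delta_i}\big)\\0&E_t\end{bmatrix},
\qquad\text{so that}\qquad
\operatorname{lm}\big(A_t^{(\alpha)}\big)=\begin{bmatrix}\operatorname{lm}(F)&I\\0&E_t\end{bmatrix}.$$
This leading matrix is invertible because $E_t\operatorname{lm}(F)=\operatorname{lm}(A_t)$ is. Thus $(A_t^{(\alpha)})_t$ is a chain, and the row degrees of each of its matrices sum to $D$.

Take $e$-expansions with $e=\max(1,\lceil D/m\rceil)$. Constant rows are only padded with zeros, so by Lemma 2.7 we obtain a chain of dimension at most $4m$ and degree at most $e$. Proposition 3.1 gives all the $\sigma_i(A_t^{(\alpha)})$ in $O(m^\omega\mathsf B(e))$ operations.

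Over $R[1/(x-\alpha)]$, the upper right block of $A_t^{(\alpha)}$ is invertible. Eliminating it leaves $A_t$, with its rows multiplied by units. Hence $\sigma_i(A_t^{(\alpha)})$ and $\sigma_i(A_t)$ agree up to a power of $x-\alpha$. We remove all factors $x$ from $\sigma_i(A_t^{(0)})$ and all factors $x-1$ from $\sigma_i(A_t^{(1)})$. The lcm of the two results is $\sigma_i(A_t)$.

This last step takes a constant number of gcds, powers and divisions per nonconstant invariant factor. For fixed $t$ and $\alpha$, the degrees of these factors sum to $D\le me$. By superlinearity and (1), the total cost of the step is in
$$O(m\,\mathsf B(me))\subseteq O(m^{1+\theta}\mathsf B(e))\subseteq O(m^\omega\mathsf B(e)).\qquad∎$$

*Proof of Theorem 1.1.* Let $A\in R^{m\times m}$ be in weak Popov form, meaning that $\operatorname{lm}(A)$ is invertible and lower triangular. Let $A_t$ have the same $i$th row as $A$ when $i\in J_t$, and the $i$th unit row otherwise. Then $\operatorname{lm}(A_t)$ is invertible and lower triangular, and
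$$\operatorname{coker}(A_t)\simeq\operatorname{coker}(A_{J_t,J_t}).$$
Consecutive $A_t$ differ in one row. For $J_t=\{1,\dots,t\}$ with $0\le t\le m$, Theorem 1.3 applies with $D=\deg\det A$. This proves the claim at the end of Section 1.3.

Now take $A=xI-M$. The nontrivial invariant factors of $A_t$ are those of the Frobenius form of $M_{J_t,J_t}$. We apply Theorem 1.3 to batches of at most $m$ steps, each of which has $D\le2m$. ∎

*Proof of Theorem 1.2.* First suppose $\ell\le m$. Let $U$ have columns $u_1,\dots,u_\ell$, and let $V_t$ have rows $v_1,\dots,v_t$ followed by $\ell-t$ zero rows. The matrices
$$A_t=\begin{bmatrix}xI_m-M&-U\\-V_t&I_\ell\end{bmatrix}$$
are reduced, and consecutive ones differ in one row. Eliminating the block $I_\ell$ shows that $\operatorname{coker}(A_t)\simeq\operatorname{coker}(xI_m-M-UV_t)$. Theorem 1.3 applies in dimension $m+\ell$ with $D=m$.

For larger $\ell$, we use batches of $m$ updates. The first matrix of each batch is obtained from that of the previous batch by one matrix product. ∎

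## 4. One matrix: computing a Smith flag

This section proves Theorem 1.4. We scan the generators in blocks, and after each block we keep only a short flag of the submodule generated so far. This is in the spirit of tournament pivoting in numerical elimination [8]. In our setting, Lemma 2.3(3) shows that the selection is exact.

### 4.1. Small dimension, and presentations of submodules

**Lemma 4.1.** *For $k<r$, the output specified in Theorem 1.4 can be computed in $O(\mathsf B(d))$ operations.*

*Proof.* The order of a vector $v$ in $\operatorname{coker}(A)$, that is, its monic annihilator, is the least common denominator of $vA^{-1}$. Given $u$ and $v$ of orders $p$ and $q$, we combine them in the classical way. Put
$$q'=\gcd\Big(q,\big(q/\gcd(p,q)\big)^{\deg q}\Big),\qquad p'=\operatorname{lcm}(p,q)/q',$$
where the power is computed modulo $q$. Then $q'$ is the part of $q$ at the primes which have larger multiplicity in $q$ than in $p$. So $p'\mid p$ and $q'\mid q$ are coprime, and $(p/p')u+(q/q')v$ has order $\operatorname{lcm}(p,q)$.

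Combining the $k$ unit vectors gives a vector $w$ of order $\sigma_1(A)$, which is a Smith flag of length one. The quotient by $w$ is presented by $\operatorname{RowBasis}([A;w],\sigma_1(A))$. We repeat on this quotient until $k$ vectors have been found. By Lemma 2.3 they form a Smith flag, and their successive orders are the invariant factors. Finally we reduce them modulo $A$ with Rem.

Since $k$ is bounded, this takes $O(1)$ operations on polynomials of degree $O(d)$, each of cost $O(\mathsf B(d))$. ∎

**Lemma 4.2.** *Let $A\in R^{k\times k}$ be reduced of degree at most $d$, for an integer $d\ge1$. Let $G\in R^{h\times k}$, with $h\in O(k)$ and $GA^{-1}$ proper, and let $n$ be the dimension of $\langle G\rangle\subseteq\operatorname{coker}(A)$. In $O(k^\omega\mathsf B(d))$ operations one can compute a pair $(\overline P,Y)=\operatorname{Sub}(G,A)$ such that:*

- *$\overline P$ is square and reduced, of dimension between $h$ and $2h$, and of degree at most $1+n/h$;*
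- *$\deg Y\le d$, and $v\mapsto vY$ induces an isomorphism $\operatorname{coker}(\overline P)\to\langle G\rangle$.*

*Proof.* Compute a reduced kernel basis $[P\ \ Q]$ of $F=[G;A]$. By Lemma 2.5, $P$ is reduced and presents $\langle G\rangle$, so its row degrees sum to $n$. Let $\overline P$ be its $e$-expansion for $e=\max(1,\lceil n/h\rceil)$. Lemma 2.7 gives the first item.

The first $h$ rows of $Y$ are those of $G$. For the $j$th new generator attached to a row $p$ of $P$, let $w$ be the corresponding row of $[P\ \ Q]$, and take
$$y=(w\operatorname{quo}x^{je})\,F.$$
In $\operatorname{coker}(A)$ this vector equals $(p\operatorname{quo}x^{je})G$, as Lemma 2.7 requires. Since $wF=0$, we have $x^{je}y=-(w\operatorname{rem}x^{je})F$, and hence $\deg y<d$. There are at most $h$ such vectors, so one matrix product modulo $x^d$ computes them all. ∎

### 4.2. Algorithm and proof of Theorem 1.4

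> **Algorithm 2: SmithFlag**
>
> *Input:* a reduced $A\in R^{k\times k}$.
> *Output:* $\sigma_1(A),\dots,\sigma_k(A)$ and a Smith flag of $\operatorname{coker}(A)$.
>
> 1. If $k<r$, return the output of Lemma 4.1.
> 2. Let $a=\lceil k/r\rceil$. Pad $I_k$ with zero rows, and cut it into blocks $E_1,\dots,E_r$ of $a$ rows each. Let $G$ be the empty matrix, and let $B=A$.
> 3. For $j=1,\dots,r$:
>    - (a) Let $H$ be the zero $a\times k$ matrix.
>    - (b) For $i=1,\dots,r$: compute $(\overline P,Y)=\operatorname{Sub}([H;E_i],B)$ and call SmithFlag on $\overline P$. Let $\tau_1,\dots,\tau_a$ be the first $a$ invariant factors it returns, and $H'$ the first $a$ rows of its flag. Set $H\leftarrow\operatorname{Rem}(H'Y,B)$.
>    - (c) Append $H$ to $G$, and append the last computed $\tau_1,\dots,\tau_a$ to the list of invariant factors. Set $B\leftarrow\operatorname{RowBasis}([B;H],\tau_a)$.
> 4. Return the first $k$ invariant factors and the first $k$ rows of $\operatorname{Rem}(G,A)$.

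*Correctness.* Let $T=\operatorname{coker}(A)$. The recursive calls have dimension at most $4a\le8k/r<k$, so we may assume that they are correct. We show that at the start of round $j$, the matrix $G$ is a Smith flag of $T$ of length $(j-1)a$, and $B$ has the same row space as $[A;G]$. This holds for $j=1$.

In round $j$, let $U_i=\langle E_1,\dots,E_i\rangle\subseteq\operatorname{coker}(B)$. Initially $H$ is a Smith flag of $U_0=0$. The matrices $HB^{-1}$ and $E_iB^{-1}$ are always proper, so Lemma 4.2 applies. Iteration $i$ replaces $H$ by a Smith flag of length $a$ of $\langle H,E_i\rangle$. If the old $H$ was a Smith flag of $U_{i-1}$, then Lemma 2.3(3) shows that the new one is a Smith flag of $U_i$.

At the end of the round, $H$ is therefore a Smith flag of $U_r=T/\langle G\rangle$. By Lemma 2.3(1–2), the matrix $[G;H]$ is a Smith flag of $T$, and $\tau_s=\sigma_{(j-1)a+s}(T)$ for $s\le a$. Also, $\tau_a$ annihilates $T/\langle G,H\rangle$, so adjoining $\tau_aI_k$ does not change the row space of $[B;H]$. This proves the invariant for the next round.

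Since $ra\ge k$, the output is correct. Step 4 ensures that the flag has degree at most $\deg A$.

*Complexity.* In Step 3(c), we have $\deg\tau_a\le kd/(ja)\le rd$. Thus $B$ and $H$ have degree at most $rd$ throughout.

Give label $j$ to the $r$ calls of round $j$, and let $n$ be the dimension of $\langle H,E_i\rangle$ in one of them. For $j=1$ we have $n\le kd$. For $j\ge2$, this module has $2a$ generators and is annihilated by $\sigma_{(j-1)a}(T)$. Lemma 2.1(4) gives $n\le2kd/(j-1)$. In both cases $n\le4kd/j$, so the call has degree at most
$$1+\frac{n}{2a}\le1+\frac{2rd}{j}\le\frac{3rd}{j}.$$
In particular, $H'$ and $H'Y$ have degree $O(d)$.

Outside recursive calls, the algorithm thus performs $O(1)$ products and calls to Lemmas 2.6 and 4.2, all in dimension $O(k)$ and degree $O(d)$. Lemma 2.8 gives the bound $O(k^\omega\mathsf B(d))$. ∎

## 5. Chains: isolating a window of invariant factors

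Let $(A_t)$ be a chain of dimension $k$, degree at most $d$ and length at most $b$, where $b\le k$ and $k\in O(b)$. Let $c\le b$ be the number of row positions at which replacements occur. After a fixed row permutation,
$$A_t=[C;W_t],\qquad W_t\in\mathbb K^{c\times k}.$$
Let $W$ list the rows of $W_0$ and the new rows, so that it has at most $c+b$ rows. Then $W_t=E_tW$, where the rows of $E_t$ are distinct unit vectors and consecutive $E_t$ differ in one row. Put
$$T=\operatorname{coker}(C),\qquad T_t=\operatorname{coker}(A_t)=T/\langle W_t\rangle.$$
The modules $T_t$ are finite, of dimension at most $kd$. The module $T$ is not finite.

### 5.1. Keeping the largest invariant factors

We look for a submodule $S\subseteq T$ with $O(b)$ generators which contains the rows of $W$ and satisfies $fS=fT$, for a suitable invariant factor $f$. This equality passes to all the quotients $T_t$ at once. A flag of $T_0$ gives the weaker inclusion $fT\subseteq S$. A second flag, computed modulo $f^2$, supplies the generators needed for equality.

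> **Algorithm 3: Prune**
>
> *Input:* the chain $(A_t)$ and the integer $b$.
>
> 1. Apply SmithFlag to $A_0$. Let $f=\sigma_{5b}(A_0)$, and let $G_1$ be the first $5b$ rows of the flag.
> 2. Apply SmithFlag to $\operatorname{RowBasis}(C,f^2)$, and let $G_2$ be the first $6b$ rows of the flag.
> 3. Let $G=\operatorname{Rem}([G_1;G_2],A_0)$.
> 4. Compute a reduced basis $[P\ \ Q]$ of the left kernel of $[G;W;C]$, where the columns of $P$ correspond to the rows of $[G;W]$. Let $n$ be the sum of the row degrees of $P$.
> 5. With $e=\max(1,\lceil n/b\rceil)$, return the $e$-expansions of the matrices $B_t=\big[P;\,[0\ \ E_t]\big]$.

Let $S=\langle G,W\rangle\subseteq T$, and let $S_t=S/\langle W_t\rangle\subseteq T_t$. Step 3 changes $G_1$ and $G_2$ by combinations of rows of $C$ and $W_0$, so we also have $S=\langle G_1,G_2,W\rangle$.

**Lemma 5.1.** *For all $t$ and all $i\le4b$, we have $\sigma_i(S_t)=\sigma_i(T_t)$.*

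*Proof.* Lemma 2.3(1) gives $fT_0=f\langle G_1\rangle$ in $T_0$. Lifting to $T$, we get $fT\subseteq\langle G_1,W_0\rangle\subseteq S$. Hence
$$f^2T\subseteq fS.\tag{2}$$

Since $T_0$ is the quotient of $T$ by at most $b$ elements, Lemma 2.1(1–2) gives
$$\sigma_{6b+1}(T/f^2T)\ \mid\ \sigma_{6b+1}(T)\ \mid\ \sigma_{5b+1}(T_0)\ \mid\ f.$$
We may therefore apply Lemma 2.3(1) to the flag $G_2$ of the finite module $T/f^2T$. It yields $fT=f\langle G_2\rangle+f^2T$. Together with (2), this shows that $fT=fS$, and hence that $fT_t=fS_t$ for every $t$.

The module $S_0$ contains the span of the flag $G_1$, so $f\mid\sigma_{5b}(S_0)$. Using Lemma 2.1(1–2) again,
$$f\ \mid\ \sigma_{5b}(S_0)\ \mid\ \sigma_{5b}(S)\ \mid\ \sigma_{4b}(S_t).$$
Lemma 2.2, applied to $S_t\subseteq T_t$, concludes the proof. ∎

It remains to check that the single kernel basis of Step 4 gives a reduced matrix for every $t$. This is where we use that the replaced rows are constant.

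**Lemma 5.2.** *Each $B_t$ is square and reduced, and $\operatorname{coker}(B_t)\simeq S_t$.*

*Proof.* The rows of $P$ generate all the relations satisfied in $T$ by the rows of $[G;W]$. Hence $\operatorname{coker}(P)\simeq S$. The rows $[0\ \ E_t]$ impose the further relations $W_t=0$, so $\operatorname{coker}(B_t)\simeq S_t$.

Fix $t$. Up to a row permutation, $[G;W;C]$ equals $[G';A_t]$, where $G'$ consists of $G$ and the rows of $W$ not selected by $E_t$. We claim that $G'A_t^{-1}$ is proper.

First, $WA_t^{-1}$ is proper, since $W$ is constant and $A_t$ is reduced. Next, $CA_t^{-1}=[I\ \ 0]$, so $A_0A_t^{-1}$ is proper. Finally, $GA_0^{-1}$ is proper by Step 3, and therefore so is $GA_t^{-1}=(GA_0^{-1})(A_0A_t^{-1})$. This proves the claim.

By Lemma 2.5, the columns of $P$ corresponding to $G'$ form a square reduced matrix. Its row degrees are those of $[P\ \ Q]$, and hence those of $P$. Thus these columns of $\operatorname{lm}(P)$ form an invertible matrix. The rows of $[0\ \ E_t]$ are the unit vectors of the remaining columns. It follows that $B_t$ is square and that $\operatorname{lm}(B_t)$ is invertible. ∎

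*Proof of Theorem 1.5.* By Lemma 5.2, the $B_t$ form a chain of dimension between $11b$ and $13b$. Their row degrees sum to $n$, so $n=\dim S_0$, and $S_0$ is a submodule of $T_0$ generated by at most $13b$ elements.

The expansion treats $P$ in the same way for all $t$, and only pads the constant rows with zeros. By Lemma 2.7, the output is a chain with the same cokernels up to isomorphism, of dimension at most $14b$ and degree at most $1+n/b$. Lemma 5.1 gives the equality of invariant factors.

For the cost, note that $\deg f\le kd/(5b)\in O(d)$. Steps 1 to 3 therefore cost $O(k^\omega\mathsf B(d))$, by Theorem 1.4 and Lemma 2.6. The matrix in Step 4 has $O(k)$ rows and degree at most $d$. It has rank $k$ because it contains the rows of $A_0$. Lemma 2.4 gives the same bound for that step. ∎

### 5.2. Skipping the largest invariant factors

To remove the first $a$ invariant factors from all the $T_t$ at once, we take a flag in their common quotient
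$$T_*=\operatorname{coker}([C;W]).$$
Modulo a suitable polynomial $g$, it lifts to a flag of every $T_t/gT_t$.

> **Algorithm 4: Skip**
>
> *Input:* the chain $(A_t)$ and the integers $b$ and $a$.
>
> 1. Compute $g=\sigma_{a+b}(A_0)$ with SmithFlag.
> 2. Apply SmithFlag to $\operatorname{RowBasis}([C;W],g)$, and let $Z$ be the first $a$ rows of the flag.
> 3. Let $C'=\operatorname{RowBasis}([C;Z],g)$.
> 4. Return $g$, $c$, and the matrices
> $$A'_t=\begin{bmatrix}C'&0&0\\W_t&-I_c&0\\0&I_c&gI_c\end{bmatrix}.$$

**Lemma 5.3.** *Let $N_t=\operatorname{coker}([C';W_t])$. Then $\sigma_i(N_t)=\sigma_{a+i}(T_t)$ for all $t$ and all $i\ge2b$.*

*Proof.* The module $T_*$ is the quotient of any $T_t$ by at most $b$ elements. By Lemma 2.1(1–2), for all $t$, $t'$ and $s\ge1$,
$$\sigma_{s+b}(T_t)\ \mid\ \sigma_s(T_*)\ \mid\ \sigma_s(T_{t'}).$$
In particular,
$$g\mid\sigma_a(T_*)\qquad\text{and}\qquad\sigma_{a+2b}(T_t)\mid g.\tag{3}$$

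By the first relation, the first $a$ invariant factors of $T_*/gT_*$ all equal $g$. Hence the rows of $Z$ span a copy of $(R/(g))^a$ in that module, and by counting dimensions they are linearly independent over $R/(g)$. They are then also independent in $T_t/gT_t$, which maps onto $T_*/gT_*$.

Since $g$ annihilates $T_t/gT_t$, Lemma 2.1(1) shows that the first $a$ invariant factors of this module equal $g$. So $Z$ is a Smith flag of $T_t/gT_t$. The quotient by this flag is $N_t$, and Lemmas 2.3(1) and 2.1(3) give
$$\sigma_i(N_t)=\gcd\big(g,\sigma_{a+i}(T_t)\big).$$
For $i\ge2b$, the second relation in (3) shows that this gcd is $\sigma_{a+i}(T_t)$. ∎

*Proof of Theorem 1.6.* The matrix $A'_t$ is block triangular, with determinant $\pm g^c\det C'$. Since $C'$ is reduced, the degree of this determinant is the sum of the row degrees of $A'_t$. Hence $A'_t$ is reduced. Only its middle block row depends on $t$, and that block row is constant. Thus $(A'_t)$ is a chain of dimension $k+2c$ and degree at most $\deg g$.

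Write $\xi,\eta,\zeta$ for the column vectors of generators of $T'_t=\operatorname{coker}(A'_t)$ that correspond to the three block columns. The relations are
$$C'\xi=0,\qquad\eta=W_t\xi,\qquad g\zeta=-\eta.$$
The row space of $C'$ contains the rows of $gI_k$. Hence $g\xi=0$, then $g\eta=0$, and finally $g^2\zeta=0$. So $g^2$ annihilates $T'_t$.

Modulo $g$, the last relation becomes $\eta=0$ and leaves $\zeta$ unconstrained. Therefore
$$T'_t/gT'_t\simeq(R/(g))^c\oplus N_t.$$
Since $g$ annihilates $N_t$, the invariant factor of index $c+i$ of this module is $\sigma_i(N_t)$. By Lemma 2.1(3), it also equals $\gcd(g,\sigma_{c+i}(A'_t))$. Lemma 5.3 now gives the claimed identity.

Finally, $\deg g\le kd/(a+b)\in O(d)$ and $a\in O(k)$. The algorithm makes two calls to SmithFlag and two to RowBasis, all in dimension $O(k)$ and degree $O(d)$. Its cost is $O(k^\omega\mathsf B(d))$. ∎
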